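# Collaborative tracking of gently maneuvering targets by large teams of vehicles with analytic dynamics: the centroid inherits only the linear zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team tracks a target collaboratively when its centroid follows the target and every member stays nearby. This paper treats the problem for arbitrary real-analytic, translation-invariant vehicle dynamics, under a controllability assumption and with non-identical speed factors. Every such vehicle is shown to carry a point $\eta$ from which its position is recovered by a linear differential operator, $r=P(d/dt)\eta$. A sufficiently large team can steer the average of these points exactly along every sufficiently gentle reference whose velocity its members can sustain with a margin. In this regime the centroid behaves as a linear system. Causal tracking of all such targets, with zero error after a finite time and with spacing bounded independently of team size, is possible if and only if $\det P$ has no root in the closed right half-plane. In a mixed team with a positive share of each type, only zeros common to all types matter. Constant-speed aircraft with stable linear steering dynamics of nonzero static gain have no such zeros, even when the steering is non-minimum phase. For slow, gentle targets, six aircraft suffice if they form two triples whose speeds satisfy the strict triangle inequalities. The models are assumed exact, and the general team size and maneuver bound are not estimated.

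## I. Introduction

### A. Background and motivation

A fixed-wing aircraft at constant airspeed cannot stay above a slow target, but the centroid of several aircraft can. Sun, Garcia de Marina, Anderson and Yu [1] built a controller on this observation for unicycles with non-identical speeds and flew it on three aircraft. They note that their spacing term disturbs the centroid, that a null-space correction is expensive for large teams, and that real aircraft are not unicycles.

Behind these difficulties lies a general question. Averaging removes the speed constraint. Which other limitations of a vehicle does it remove, and which does the centroid inherit? Underactuation and unstable zero dynamics are the classical obstacles to exact tracking. For identical linear vehicles averaging changes nothing, because the centroid obeys the equations of one vehicle. We show that, for gentle targets and large teams, exactly linear relations are the only ones that survive.

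### B. Related papers

Centroid tracking by unit-speed unicycles was proposed by Klein and Morgansen [2] and extended to non-identical speeds in [1]. Our division of the controller into two phases comes from these papers. Evenly spread phases, which we also use, are the splay states of [3]. The simulations in [4] show that steering dynamics and delays can seriously degrade centroid tracking.

For a single nonlinear system, right invertibility and minimum-phase conditions are necessary for asymptotic tracking under the hypotheses of [5], and the cost of unstable zero dynamics is quantified in [6]. Known remedies use preview of the reference [7], give up its timing [6], or control a different point of the vehicle. The center of oscillation of a VTOL aircraft [8] is such a point, and our $\eta$ plays a similar role. That approach relies on differential flatness [9], which is not assumed here.

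In mean-field control, a broadcast signal steers the average output of a randomized population [10]. Bušić and Meyn [11] prove that a class of linearized mean-field models is positive real when the underlying Markov process is reversible, and they ask for more general minimum-phase conditions. We borrow the broadcast architecture. Our setting is deterministic, the criterion is necessary and sufficient, and the tracking is exact for finite teams.

The proofs use the module viewpoint of Fliess [12], the minimal bases of Forney [13], and Coron's idea of following a nontrivial closed trajectory to obtain a better linearization [14]. Lemma 2 is in the spirit of Livšic's theorem on periodic orbits, and Lemma 5 uses classical dithered rounding.

### C. Contributions and paper organization

Section II states the assumptions. Section III constructs a linear model of the centroid for every analytic vehicle that satisfies them (Theorem 1), and shows that its unstable zeros defeat every team. Sections IV and V show that large finite teams realize this model exactly for gentle references (Theorem 2). The resulting tracking criterion is Theorem 3. Apart from the reference, the vehicles of each type receive one common signal, whose dimension is that of the position. Section VI applies the criterion to fixed-wing aircraft and balancing vehicles, and Section VII concludes.

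## II. Background, preliminaries and problem description

### A. Notations

We write $D=d/dt$, $\mathrm i=\sqrt{-1}$ and $\mathbb C_+=\{\lambda:\operatorname{Re}\lambda\ge0\}$. Signals carry the supremum norm. A hat denotes a team average, so the centroid of $n$ vehicles is $\hat r=\frac1n\sum_k r_k$. The floor of a vector is taken componentwise. A *ramp* is a smooth nondecreasing function that equals $0$ before some time and $1$ after a later time.

### B. Vehicle models

A vehicle is described by

$$\dot x=f(x,u),\qquad \dot r=v\,h(x,u). \tag{1}$$

Here $r\in\mathbb R^p$ is the position and $v>0$ is a constant speed factor. The remaining state $x$ lies in a real-analytic manifold $X$, the flight envelope. The input is piecewise continuous with values in an open convex set $U\subset\mathbb R^m$, and $f,h$ are real analytic. The data $(X,U,f,h)$ form the *type* of the vehicle. The model of [1] is $x=\theta$, $f=u$, $h=e^{\mathrm i\theta}$.

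For the following definitions take $v=1$ and write (1) as $\dot q=F(q,u)$, where $q=(x,r)$ has dimension $d$. An *arc* is a solution on a compact interval. It is *regular* if the linearization along it, with state $\delta q$, is controllable on that interval. An arc that contains a regular arc is regular. Fix $x_*\in X$ and $u_*\in U$. A *loop* is an arc on which $x$ starts and ends at $x_*$. The position need not return.

**Assumption 1.** There is a regular loop, and every point of $X$ lies on a loop.

All types are assumed to satisfy Assumption 1. We repeatedly use the following consequence of the implicit function theorem.

**(F)** A regular arc has smooth input variations $b_1,\dots,b_d$, compactly supported inside its interval, such that the endpoint under $u+\sum a_ib_i$ is an analytic local diffeomorphism in $a$ near $0$. Small changes of the endpoints or the duration can therefore be absorbed by adjusting $a$. The same holds for $L^1$-small changes of the input within a compact subset of $U$. The adjusted arc is still regular.

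Given one regular loop, (F) shows that the union of all loops is open in $X$. So the second part of Assumption 1 can always be arranged by shrinking $X$.

Call a loop *smooth* if it is regular and its input is $C^\infty$ and equals $u_*$ near both ends. By (F), every regular loop is approximated, with inputs converging in $L^1$, by smooth loops of the same duration and displacement. Smooth loops concatenate to smooth loops.

The *cruise set* $\mathcal V\subset\mathbb R^p$ is the set of mean velocities of regular loops.

**Lemma 1.** *The set $\mathcal V$ is open and convex. If $W\subset\mathcal V$ is compact and $T$ is large enough, every $w\in W$ is the mean velocity of a smooth loop of duration $T$. For fixed $T$, these loops can be chosen in one compact subset of $X\times U$, with derivatives of each order uniformly bounded.*

*Proof.* The pairs (duration, displacement) of regular loops form a set that is closed under addition and, by (F), open. For $w$ in the convex hull of $\mathcal V$, write $(1,w)=\sum_i\alpha_iS_i$ with such pairs $S_i$ and with $\alpha_i>0$. The vector
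$$T(1,w')-\sum_i\lfloor T\alpha_i\rfloor S_i$$
has norm at most $\sum_i|S_i|+T|w'-w|$. Distribute it equally among the $\sum_i\lfloor T\alpha_i\rfloor$ summands. If $T$ is large and $w'$ is near $w$, each summand remains in the open set. This proves convexity, and compactness of $W$ gives a uniform threshold for $T$. For the last claim, cover $W$ by finitely many compact neighborhoods on which (F) applies to a single smooth loop. ∎

The cruise set is the natural speed limit. Suppose that a vehicle stays at bounded distance from a target of constant velocity $w$, with $x$ in a compact set. By (F) and compactness, long pieces of its flight can be closed into regular loops by arcs of bounded duration and displacement. Hence $w/v\in\overline{\mathcal V}$.

### C. Problem formulation

A team consists of $n$ vehicles drawn from $J$ types, with speed factors $v_k\in[v_-,v_+]$, $v_->0$. A compact convex set $W\subset\mathbb R^p$ is *admissible* if $W/v$ lies in the cruise set of each type for every $v\in[v_-,v_+]$. A small closed neighborhood of an admissible set is admissible.

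Let $\mathcal T(W,\varepsilon,\kappa)$ be the class of smooth target trajectories $r_T$ with
$$\dot r_T(t)\in W,\qquad |D^ir_T(t)|\le\varepsilon\quad(2\le i\le\kappa,\ t\ge0).$$
These are the *gentle* targets. Their velocities may wander over all of $W$.

A controller is *causal* if its inputs at time $t$ depend only on $t$, the initial states, and the target and its derivatives up to time $t$. We consider two objectives.

- *Asymptotic tracking:* $\hat r-r_T\to0$, and every $x_k$ stays in a compact set.
- *Exact tracking with bounds $(R,\mathcal K)$:* after a finite time, $\hat r=r_T$, $|r_k-r_T|\le R$, and $(x_k,u_k)$ lies in a compact set $\mathcal K$, one for each type.

As in [1], collisions are not considered.

## III. Conditions for a feasible centroid tracking

### A. The linear model of the centroid

**Definition 1.** A *linear zero* of a type is a pair $(\lambda,c)$, with $\lambda\in\mathbb C$ and $c$ a nonzero complex row vector, for which some real-analytic function $\varphi:X\to\mathbb C$ satisfies

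$$\partial_x\varphi(x)\,f(x,u)=\lambda\varphi(x)+c\,h(x,u)\qquad\text{for all }x,u. \tag{2}$$

In words, the state contains an exactly linear filter driven by the velocity. Every transmission zero of a linear vehicle gives a linear zero. For a nonlinear vehicle, (2) is overdetermined because it must hold for all inputs.

**Theorem 1.** *For each type there are analytic maps $\psi:X\to\mathbb R^p$ and $g:X\times U\to\mathbb R^p$, and real polynomial $p\times p$ matrices $P,Q$ with $P(0)=Q(0)=I$, such that the following hold.*

1. *Along every solution of (1), the point $\eta=r+v\psi(x)$ satisfies*
$$r=P(D)\eta,\qquad Q(D)\eta=r+v\,g(x,u). \tag{3}$$
2. *$\det Q(s)$ is a power of $s+1$, and no nonzero constant row annihilates $\partial_ug$ identically.*
3. *For $v=1$, no complex-valued analytic function $\phi=\ell r+\phi_0(x)$, with $\ell$ a constant row, satisfies $\dot\phi=\lambda\phi+c\eta$ along all solutions with $\lambda\in\mathbb C$ and $c\ne0$.*
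4. *The linear zeros are exactly the pairs $(\lambda,c)$ with $c\neq0$ and $cP(\lambda)=0$.*

Because (3) is linear, every team of one type obeys $\hat r=P(D)\hat\eta$. The point $\eta$ of a single vehicle is in general still constrained. Theorem 2 will show that the average $\hat\eta$ can be assigned.

*Proof.* It suffices to take $v=1$, since $r/v$ solves that model. Let $\mathcal M$ be the space of functions
$$\ell r+\phi_0(x,u,\dot u,\dots,u^{(k)}),$$
with $\phi_0$ analytic and $k$ finite, taken modulo constants. Differentiation along (1) makes $\mathcal M$ a module over $\mathbb R[D]$.

*Step 1: an order function.* Let $\phi\in\mathcal M$ be a nonconstant function of $q$ alone, and suppose that no $D^i\phi$ depends on the input. Under a piecewise constant input, $\phi(q(t))$ is then $C^\infty$ and piecewise analytic, hence analytic. Its Taylor series at $t=0$, and therefore its final value, does not depend on the input. By approximation the same holds for the inputs in (F) near a regular loop. Their endpoints fill an open set. As $X$ is connected, $\phi$ is constant, a contradiction.

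Thus there is a least $\nu\ge1$ for which $D^\nu\phi$ depends on $u$. At a point where $\partial_uD^\nu\phi\ne0$, this is a relative degree. A relative degree is at most the state dimension [15, Section 4.1], so $\nu\le d$.

Put $\operatorname{ord}\phi=-\nu$. If $\phi$ depends on the input, let $\operatorname{ord}\phi$ be the largest $k$ for which it depends on $u^{(k)}$. Put $\operatorname{ord}0=-\infty$. For $\phi\ne0$ we have
$$\operatorname{ord}\phi\ge-d,\qquad \operatorname{ord}D\phi=\operatorname{ord}\phi+1,$$
and the order of a sum is at most the largest order of its terms. It follows that $\operatorname{ord}a(D)\phi=\deg a+\operatorname{ord}\phi$, so $\mathcal M$ is torsion-free.

*Step 2: a minimal basis.* The components of $r$ are independent over $\mathbb R[D]$. Indeed, in a nontrivial relation $a(D)r=0$ we can cancel powers of $D$ until $a(0)\ne0$. But $a(D)r$ equals $a(0)r$ plus terms free of $r$.

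Let $\mathcal S$ consist of those $\phi\in\mathcal M$ for which $a(D)\phi$ lies in the module generated by these components, for some nonzero polynomial $a$. It has rank $p$. Successively choose $y_i\in\mathcal S$ of least order $o_i$ outside the module generated by $y_1,\dots,y_{i-1}$. Then $o_1\le o_2\le\cdots$, and we claim that

$$\operatorname{ord}\sum_ja_j(D)y_j=\max_j\,(\deg a_j+o_j). \tag{4}$$

Otherwise, with $k$ denoting the right-hand side, some nontrivial combination $\sum_jc_jD^{k-o_j}y_j$ has order below $k$. Let $i$ be the largest index with $c_i\ne0$. Then $\sum_{j\le i}c_jD^{o_i-o_j}y_j$ has order below $o_i$ and lies outside the module generated by $y_1,\dots,y_{i-1}$. This contradicts the choice of $y_i$.

By (4) the $y_j$ are independent. The process therefore stops with a basis $y=(y_1,\dots,y_p)^\top$ of $\mathcal S$.

*Step 3: the matrices.* Write $r=P_1(D)y$. The matrix $P_1$ is nonsingular, so every $y_j$ occurs in some component of $r$. These components have negative order, and (4) gives $\nu_j:=-o_j\ge1$. Hence $y=Lr+y_0(x)$ with $L$ constant, and comparing the terms in $r$ gives $P_1(0)L=I$. Set
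$$\eta=L^{-1}y,\qquad P=P_1L,\qquad Q=L^{-1}\operatorname{diag}\big((s+1)^{\nu_j}\big)L.$$
Since $P(0)=I$, we can adjust the additive constant in $\eta$ so that $r=P(D)\eta$ holds exactly. Only the derivatives $D^ky_j$ with $k\le\nu_j$ occur in (3), so no derivative of the input is needed. By (4), every nonzero constant combination of the components of $Q(D)\eta$ has order zero. This proves statements 1 and 2.

*Step 4: the zeros.* Extend scalars to $\mathbb C$. If $(D-\lambda)\phi\in\mathcal S$, then applying $D-\bar\lambda$ and taking real and imaginary parts shows that $\phi\in\mathcal S$. So $\phi=a(D)\eta$ for a polynomial row $a$. The equation in statement 3 would give $(s-\lambda)a(s)=c$, which is impossible.

Equation (2) reads $(D-\lambda)\varphi=cDr$. If $\lambda=0$, it gives $\varphi=cr$ modulo constants, which is impossible. Otherwise it gives $(s-\lambda)a(s)=s\,cP(s)$, so $cP(\lambda)=0$.

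Conversely, let $cP(s)=(s-\lambda)a(s)$. Then $\varphi=Da(D)\eta$ is free of $r$ and satisfies $(D-\lambda)\varphi=ch$. It cannot depend on the input, because $ch$ contains no input derivative. ∎

### B. A necessary condition

**Proposition 1.** *Suppose that all types share a linear zero $(\lambda,c)$ with $\lambda\in\mathbb C_+$, and that $W$ has nonempty interior. Then for every team, initial state, $\varepsilon>0$ and $\kappa$, no causal controller achieves asymptotic tracking of all targets in $\mathcal T(W,\varepsilon,\kappa)$.*

*Proof.* Suppose that one does. By Theorem 1, $\lambda\ne0$. Let $\varphi_k$ solve (2) for vehicle $k$, and put
$$e=\hat r-r_T,\qquad \Psi=\frac1n\sum_kv_k\varphi_k(x_k)-ce.$$
Then $\Psi$ is bounded, $e\to0$, and
$$\dot\Psi=\lambda\Psi+c\dot r_T+\lambda ce.$$
Choose $w_0$ in the interior of $W$ and a real vector $a$ with $ca\ne0$. The targets below belong to the class when $a$ is small.

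If $\lambda=\mathrm i\omega$, take $\dot r_T=w_0+a\cos\omega t$. Then $e^{-\lambda t}\Psi=ca\,t/2+o(t)$, a contradiction.

If $\operatorname{Re}\lambda>0$, boundedness gives
$$\Psi(t)=-\int_0^\infty e^{-\lambda\sigma}c\,\dot r_T(t+\sigma)\,d\sigma+o(1).$$
Choose a real $b\in C_c^\infty(0,1)$ with $b^*=\int e^{-\lambda\sigma}b\,d\sigma\ne0$, and $\tau\ge1$ with $|e^{-\lambda\tau}|\le1/3$. For signs $\varsigma_l=\pm1$, take $\dot r_T=w_0+a\sum_{l\ge0}\varsigma_lb(t-l\tau)$. The numbers
$$Z_l=-\frac{\Psi(l\tau)+cw_0/\lambda}{ca\,b^*}$$
then satisfy $|Z_l-\varsigma_l|\le\frac12+o(1)$. By causality, $Z_l$ depends only on the earlier signs. We can therefore choose each sign so that $|Z_l-\varsigma_l|\ge1$, a contradiction. ∎

## IV. Controller design phase I: Exact correction of the centroid

In this section all vehicles have one type. We construct a maneuver that lets the team change $\hat\eta$ by any small prescribed signal, while each vehicle returns exactly to its nominal trajectory.

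### A. A loop that responds at a given frequency

A variation of a loop is *closed* if $\delta u$ is smooth and compactly supported inside the time interval, and $\delta q$ vanishes at both ends.

**Lemma 2.** *For every $\lambda\in\mathbb C$ and every complex row $c\ne0$, some smooth loop has a closed variation with $\int e^{-\lambda t}c\,\delta\eta\,dt\ne0$.*

*Proof.* By (F), this property of a regular loop survives smoothing. So suppose that it fails for all regular loops.

On a regular loop of duration $T$, take $\delta q(0)=0$. The integral then vanishes on the kernel of $\delta u\mapsto\delta q(T)$, so it equals $e^{-\lambda T}\alpha_T\,\delta q(T)$ for some complex covector $\alpha_T$. Solve
$$\dot\alpha=\lambda\alpha-\alpha\,\partial_qF+c\,d\eta$$
backward from $\alpha_T$. Integration by parts gives $\int e^{-\lambda t}\alpha\,\partial_uF\,\delta u\,dt=0$ for all $\delta u$, so $\alpha\,\partial_uF=0$. Hence

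$$\frac d{dt}(\alpha\,\delta q)=\lambda\,\alpha\,\delta q+c\,\delta\eta \tag{5}$$

for all variations, with arbitrary initial values.

On a regular arc, at most one covector function satisfies (5). For the difference $\alpha'$ of two solutions, $e^{-\lambda t}\alpha'\delta q$ is constant. Controllability makes $\alpha'$ vanish at the final time, and hence at all times.

Given $x\in X$, choose regular arcs from $x_*$ to $x$ and from $x$ to $x_*$, and join them into a loop. The covector at the junction is determined by the first arc alone, and also by the second arc alone. It is therefore independent of both. It does not depend on $r$ either, because the coefficients of (5) do not. We obtain a one-form $\alpha$ on $X\times\mathbb R^p$ with coefficients depending only on $x$. Every arc can be inserted between two such regular arcs, so (5) holds along every arc.

Embed a regular arc starting at $(x_*,0)$ in the family (F), and regard $\int_0^Te^{\lambda(T-t)}c\eta\,dt$ as a function of the endpoint. This function is analytic, and by (5) its differential is $\alpha$. Thus $\alpha$ is analytic and closed.

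Since $\alpha\,\partial_uF=0$, the function $\varphi=\alpha F$ depends only on $x$. For constant inputs, (5) says that the Lie derivative of $\alpha$ is $\lambda\alpha+c\,d\eta$. Cartan's formula gives
$$d\varphi=\lambda\alpha+c\,d\eta.$$
The $dr$ components show that $\lambda\ne0$. Then $\phi=(\varphi-c\eta)/\lambda$ has $d\phi=\alpha$, so $\dot\phi=\varphi=\lambda\phi+c\eta$. This contradicts statement 3 of Theorem 1. ∎

### B. A loop that responds at all unstable frequencies

A *service loop* consists of a smooth *active loop* on $[0,T_a]$, followed by a smooth *return loop* on $[T_a,T_0]$. During the active loop the input receives a small perturbation $\delta u$. At time $T_a$ the vehicle measures its deviation. It then uses (F) on the return loop to restore $q(T_0)$ exactly.

Write $z=Q(D)\eta=r+g(x,u)$. The deviation of $z$ is a causal $C^1$ function $\mathcal Z(\delta u)$ in the supremum norm, with $\mathcal Z(0)=0$. Extending $\delta u$ by zero, its derivative at zero has the form
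$$\delta z(\sigma)=E(\sigma)\,\delta u(\sigma)+\int_0^\sigma\Lambda(\sigma,\sigma')\,\delta u(\sigma')\,d\sigma'.$$
Here $E=\partial_ug$ along the loop. The kernel $\Lambda$ includes the return correction. It is continuous for $\sigma'\le\min(\sigma,T_a)$ and vanishes for $\sigma$ near $T_0$.

Let $\beta$ be a smooth real matrix function with $m$ rows, compactly supported in $(0,T_a)$. For $\tau\ge0$ put $K(\sigma,\tau)=\Lambda(\sigma,\sigma-\tau)\beta(\sigma-\tau)$, extended continuously by zero, and define

$$G_\beta(\lambda)=\int_0^{T_0}\Big(E(\sigma)\beta(\sigma)+\int_0^{T_0}K(\sigma,\tau)e^{-\lambda\tau}d\tau\Big)d\sigma. \tag{6}$$

By the Riemann–Lebesgue lemma, $G_\beta$ is continuous on $\mathbb C_+\cup\{\infty\}$, with $G_\beta(\infty)=\int E\beta$. If $\delta z$ and $\delta\eta$ are the responses to the columns of $\beta(\sigma)e^{\lambda\sigma}$, then

$$G_\beta(\lambda)=\int_0^{T_0}e^{-\lambda\sigma}\delta z\,d\sigma=Q(\lambda)\int_0^{T_0}e^{-\lambda\sigma}\delta\eta\,d\sigma. \tag{7}$$

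The second equality holds for every closed variation, by integration by parts.

**Lemma 3.** *The service loop and $\beta$ can be chosen so that $G_\beta$ has rank $p$ everywhere on $\mathbb C_+\cup\{\infty\}$.*

*Proof.* Call a smooth loop *sensitive* to $(\lambda,c)$ if it has a closed variation with $\int e^{-\lambda\sigma}c\,\delta z\,d\sigma\ne0$. This property is open in $(\lambda,c)$, and it passes to every concatenation that contains the loop.

By statement 2 of Theorem 1, the ranges of $\partial_ug$ at finitely many points span $\mathbb R^p$. Visit these points on a regular loop and smooth it. The result has $\int EE^\top>0$. Take $\beta$ equal to $E^\top$ times a suitable cutoff, so that $G_\beta(\infty)$ is invertible. By (7), this loop followed by a return loop is sensitive to all $(\lambda,c)$ with $c\neq0$, $\lambda\in\mathbb C_+$ and $|\lambda|\ge\lambda_0$, for some $\lambda_0$.

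The pairs with $\lambda\in\mathbb C_+$, $|\lambda|\le\lambda_0$ and $|c|=1$ form a compact set. Each has a sensitive loop, by Lemma 2 applied to the nonzero row $cQ(\lambda)$. So finitely many loops cover all pairs. Let the active loop be their concatenation, including the first one.

Now fix $(\lambda,c)$ with $\lambda\in\mathbb C_+$, and a closed variation $\delta u$ of the active loop that witnesses sensitivity. It causes no linearized return correction. Take the real and imaginary parts of $e^{-\lambda\sigma}\delta u$ as columns of $\beta$. Then (7) gives $cG_\beta(\lambda)\ne0$. At $\lambda=\infty$ use the columns chosen earlier. By compactness of $(\mathbb C_+\cup\{\infty\})\times\{|c|=1\}$, finitely many columns serve all pairs. ∎

### C. The broadcast controller

Fix this service loop and $\beta$, and a period $T\ge T_0$. Suppose that vehicle $k$ follows a nominal trajectory, marked by a superscript $0$, which enters the service loop at the times $\tau_k+T\mathbb Z$. Its phase is $\sigma_k(t)=(t-\tau_k)\bmod T$. The *discrepancy* of the phases is the largest difference between the fraction of the $\tau_k$ in an interval of $\mathbb R/T\mathbb Z$ and the relative length of that interval.

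A common signal $y(t)\in\mathbb R^p$ is broadcast and passed through a filter $H$. During its active loop, vehicle $k$ applies

$$u_k=u_k^0+v_k^{-1}\beta(\sigma_k(t))\,(Hy)(t). \tag{8}$$

**Lemma 4.** *There are a stable proper rational filter $H$ and a number $\delta>0$, depending only on the service loop, $\beta$, $T$ and $v_\pm$, with the following property. Suppose that the discrepancy is at most $\delta$. For every continuous signal $e$ with $\|e\|\le\delta$ and $e=0$ for $t\le t_0$, there is a broadcast $y$, causal in $e$ and zero for $t\le t_0$, such that*

$$Q(D)(\hat\eta-\hat\eta^0)=e. \tag{9}$$

*The perturbed service loops stay in a fixed compact subset of $X\times U$.*

*Proof.* Consider the algebra of functions "constant plus Laplace transform of an $L^1(0,\infty)$ function". Finitely many of its elements with no common zero on $\mathbb C_+\cup\{\infty\}$ generate the unit ideal [16]. Apply this to the maximal minors of $G_\beta/T$. Multiplying the Bézout coefficients by the corresponding adjugates gives a right inverse in the algebra, which can be taken real.

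The functions $t^ke^{-t}$ span a dense subspace of $L^1(0,\infty)$. We can therefore choose a stable proper rational $H$ such that $G_\beta H/T$ is within $1/8$ of the identity, as an operator on bounded signals.

Let $\mathcal N(y)$ denote the left-hand side of (9). Vehicle $k$ contributes $v_k\mathcal Z(\delta u_k)/n$ during a service loop, and zero otherwise. The speed factors cancel in the derivative at zero:
$$(\mathcal N'(0)y)(t)=\frac1n\sum_k\Big((E\beta)(\sigma_k(t))\,(Hy)(t)+\int_0^{T_0}K(\sigma_k(t),\tau)\,(Hy)(t-\tau)\,d\tau\Big).$$
The coefficients are uniformly continuous in the phase. As the discrepancy tends to zero, $\mathcal N'(0)$ therefore tends to $G_\beta H/T$ in operator norm. For small $\delta$ it is within $1/4$ of the identity.

Since $\mathcal Z$ is $C^1$, the remainder $\mathcal N-\mathcal N'(0)$ has Lipschitz constant at most $1/4$ on the ball $\|y\|\le2\delta$, after reducing $\delta$. This bound is independent of $n$, because $\mathcal N$ is an average. Thus
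$$y\mapsto e+y-\mathcal N(y)$$
is a contraction of that ball into itself, in the space of bounded continuous signals that vanish for $t\le t_0$. Its fixed point solves (9). The iterates starting from zero are causal in $e$, so the limit is causal too. The last claim holds for small $\delta$. ∎

## V. Controller design phase II: Reference trajectory generation and spacing control

### A. Nominal trajectories with bounded spacing

It remains to make the nominal error small enough for Lemma 4. Each vehicle will fly between lattice points near the reference, and the rounding errors will cancel across the team.

**Lemma 5.** *Consider one type and an admissible set $W$, and let $\nu=\max(2,\deg Q)$. There is $T\ge T_0$ such that for every $\delta'>0$ there are $\varepsilon>0$ and $n_0$ with the following property. For $n\ge n_0$, arbitrary speed factors in $[v_-,v_+]$, and every reference $\rho$ satisfying the bounds of $\mathcal T(W,\varepsilon,\nu)$ on $\mathbb R$, there are smooth nominal trajectories as in Section IV.C. They are causal in $\rho$, their discrepancy is at most $\delta'$, and*

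$$|D^i(\hat\eta^0-\rho)|\le\delta'\qquad(0\le i\le\nu). \tag{10}$$

*The distances $|r_k^0-\rho|$ are bounded and the pairs $(x_k^0,u_k^0)$ lie in a compact set, uniformly in $n$, the speeds and $\rho$.*

*Proof.* *Step 1: laps.* Let $\mathcal D$ be the finite set of integer vectors within maximum-norm distance $2$ of $TW$. Let $\Delta_0$ be the displacement of the service loop. For large $T$, the vectors
$$\frac{\Delta/v-\Delta_0}{T-T_0},\qquad\Delta\in\mathcal D,\quad v\in[v_-,v_+],$$
lie in a fixed compact subset of $\mathcal V$. By Lemma 1, a vehicle with speed factor $v$ therefore has a *lap* of duration $T$ and displacement $\Delta$, consisting of the service loop followed by a smooth loop. Fix such a $T$.

Let $\eta_{\Delta,v}(\sigma)$ be the value of $\eta$ on this lap, started at $r=0$. Its derivatives of each order are uniformly bounded. By the Arzelà–Ascoli theorem, the speeds split into finitely many classes, within each of which the functions $\eta_{\Delta,v}$ are $\delta'/4$-close in $C^\nu$ to the functions $\eta_\Delta$ of one representative. We treat each class separately.

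*Step 2: waypoints.* For $w\in W$, let $\pi_\Delta(w)$ be the probability that $\lfloor Tw+\xi\rfloor=\Delta$, with $\xi$ uniform on $[0,1)^p$. It is continuous in $w$, and $\sum_\Delta\pi_\Delta(w)\Delta=Tw$. Define
$$\Theta_w(\sigma)=\gamma(w)-(\sigma+T)w+\sum_\Delta\pi_\Delta(w)\eta_\Delta(\sigma),$$
where the continuous function $\gamma$ is chosen so that $\Theta_w$ has mean zero on $[0,T]$. Every lap starts and ends at $x_*$, with input $u_*$ near both ends. So $\Theta_w$ extends to a smooth periodic function, and all its derivatives have mean zero.

Put $\rho^a=\rho+\gamma(\dot\rho)$, and give each vehicle a label $(\tau,\xi)$. At every time $t'\in\tau+T\mathbb Z$, the vehicle starts the lap

$$\text{from }\ \lfloor\rho^a(t'-T)+\xi\rfloor\quad\text{to }\ \lfloor\rho^a(t')+\xi\rfloor. \tag{11}$$

For small $\varepsilon$ the displacement belongs to $\mathcal D$, because $W$ is convex and $\gamma$ is uniformly continuous. The rule is causal and gives the stated uniform bounds.

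Divide each class into blocks of $M^{p+1}$ vehicles. Within a block, use each label with
$$\tau\in\tfrac TM\{0,\dots,M-1\},\qquad\xi\in\tfrac1M\{0,\dots,M-1\}^p$$
exactly once. Give arbitrary labels to the vehicles left over.

*Step 3: cancellation.* Fix $t$. Put $w=\dot\rho(t)$, and let $\rho_*$ be the affine function tangent to $\rho$ at $t$. On $[t-2T,t]$ we have $\rho^a=\rho_*+\gamma(w)+o(1)$, uniformly as $\varepsilon\to0$.

Consider the vehicles of a block that have phase $\sigma$, and replace their laps by those of the representative. Suppose first that $\rho^a=\rho_*+\gamma(w)$ exactly and that $\xi$ is uniform. The starting point in (11) then has mean $\rho(t)-(\sigma+T)w+\gamma(w)$, and the displacement has law $\pi(w)$. Hence the mean of $D^i(\eta^0-\rho_*)(t)$ is $\Theta_w^{(i)}(\sigma)$.

The quantity being averaged is bounded. Each coordinate of each waypoint is a step function of one coordinate of $\xi$, with at most one jump. Using the true $\rho^a$ and the finite grid therefore changes the mean by $o(1)+O(1/M)$. The average of $\Theta_w^{(i)}$ over $M$ equally spaced phases is $O(1/M)$, and $|D^i(\rho-\rho_*)(t)|\le\varepsilon$.

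Choose $M$ large and then $\varepsilon$ small. The number of leftover vehicles is bounded independently of $n$, so they contribute $O(1/n)$ to both (10) and the discrepancy. Taking $n_0$ large completes the proof. ∎

### B. Exact realization of the linear model

**Theorem 2.** *Consider one type and an admissible set $W$, and let $\nu=\max(2,\deg Q)$. There are $\varepsilon>0$, $n_0$, $R$ and a compact set $\mathcal K\subset X\times U$ with the following property. For every $n\ge n_0$, all speed factors in $[v_-,v_+]$ and all initial states, there is a causal controller such that for every $\rho\in\mathcal T(W,\varepsilon,\nu)$, after a finite time,*
$$\hat\eta=\rho,\qquad\hat r=P(D)\rho,\qquad|r_k-\rho|\le R,\qquad(x_k,u_k)\in\mathcal K.$$

*Proof.* Apply Lemma 5 to an admissible neighborhood $W^+$ of $W$. This fixes $T$, and Lemma 4 then fixes $\delta$. Take $\delta'$ much smaller than $\delta$, and let $\varepsilon$ be half the bound supplied by Lemma 5.

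Fix $w_0\in W$ and begin with the auxiliary reference $\tilde\rho=w_0t$, whose waypoints are known in advance. Each vehicle flies to $x_*$. The mean velocity that it then needs in order to reach a late waypoint on schedule tends to $w_0$. By Lemma 1, one loop brings it exactly onto its nominal trajectory. Let $t_0$ be later than all these arrivals.

After time $t_0+1$, let
$$\dot{\tilde\rho}=w_0+\chi_1(\dot\rho-w_0),$$
where $\chi_1$ is a slow ramp. When the ramp ends, $\tilde\rho-\rho$ is a known constant. Remove it with a second slow ramp. If both ramps are slow enough, $\tilde\rho$ satisfies the bounds of $\mathcal T(W^+,2\varepsilon,\nu)$. It is causal in $\rho$ and equals $\rho$ after a finite time.

Use the nominal trajectories for $\tilde\rho$. Let $\chi$ be a fixed ramp, translated to rise on $[t_0,t_0+1]$, and put
$$e=Q(D)\big[\chi\,(\tilde\rho-\hat\eta^0)\big].$$
By (10) and the choice of $\delta'$, we have $\|e\|\le\delta$. With the broadcast of Lemma 4, the signal $\hat\eta-\hat\eta^0-\chi(\tilde\rho-\hat\eta^0)$ is annihilated by $Q(D)$, and it vanishes on an interval before $t_0$. It therefore vanishes from then on. Hence $\hat\eta=\tilde\rho$ for $t\ge t_0+1$. The remaining claims follow from (3) and the bounds in Lemmas 4 and 5. ∎

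**Remark 1 (Implementation).** After the transient, (9) is the feedback equation
$$\frac1n\sum_k\big(r_k+v_kg(x_k,u_k)\big)=Q(D)\rho$$
for the current broadcast $y(t)$. If (1) is affine in the input, these are $p$ linear equations whose coefficients are team averages. Each vehicle needs its own state, a common clock, the signal $y$, and the values of $\rho$ and $\dot\rho$ once per lap. No null space is computed.

### C. The tracking criterion

**Theorem 3.** *Consider $J$ analytic types satisfying Assumption 1, an admissible set $W$ with nonempty interior, and a number $\mu_0\in(0,1/J]$. The following are equivalent.*

*(a) The types have no common linear zero $(\lambda,c)$ with $\operatorname{Re}\lambda\ge0$.*

*(b) For some finite team of these types, some initial state and some $\varepsilon>0$ and $\kappa$, a causal controller achieves asymptotic tracking of all targets in $\mathcal T(W,\varepsilon,\kappa)$.*

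*(c) There are $\varepsilon>0$, $\kappa$, $n_0$ and bounds $(R,\mathcal K)$ such that every team of $n\ge n_0$ vehicles, with at least $\mu_0n$ of each type, has a causal controller that achieves exact tracking of all targets in $\mathcal T(W,\varepsilon,\kappa)$. This holds for all speed factors in $[v_-,v_+]$ and all initial states.*

For one type, (a) says that $\det P$ has no root in $\mathbb C_+$. No further condition is placed on the number of inputs or on the zero dynamics of an individual vehicle.

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Proposition 1.

Assume (a). By Theorem 1, the polynomial matrix $[P_1\ \cdots\ P_J]$ formed from the types has full row rank on $\mathbb C_+$. Its Smith form gives real rational matrices $Y_j$, possibly improper and without poles in $\mathbb C_+$, such that $\sum_jP_jY_j=I$.

Let $\mu_j\ge\mu_0$ be the fraction of vehicles of type $j$, and put $C_j=P_j'(0)$. Since $P_j(0)=I$, there is a polynomial matrix $S$ with
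$$I-\sum_j\mu_jP_j(s)(I-sC_j)=s^2S(s).$$
With a ramp $\chi$ rising on $[0,1]$, and with the filters initially at rest, define
$$\rho_j=r_T-C_j\dot r_T+\mu_j^{-1}Y_j(D)S(D)(\chi\ddot r_T).$$
These references are causal, and $\sum_j\mu_jP_j(D)\rho_j=r_T$ for $t\ge1$.

Each $Y_jS$ is a polynomial plus a stable proper filter, with bounds uniform in the fractions. If $\kappa$ is large enough, the last term of $\rho_j$ is therefore $O(\varepsilon)$, together with all the derivatives required in Theorem 2. Hence $\rho_j-r_T$ is uniformly bounded, $\dot\rho_j$ is within $O(\varepsilon)$ of $W$, and the required higher derivatives of $\rho_j$ are $O(\varepsilon)$.

For small $\varepsilon$ and large $n$, apply Theorem 2 to each type, with reference $\rho_j$ and an admissible neighborhood of $W$. After a finite time, $\hat r=\sum_j\mu_jP_j(D)\rho_j=r_T$, and the uniform bounds follow. ∎

## VI. Verification on vehicle models

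### A. Fixed-wing aircraft with steering dynamics

Identify the plane with $\mathbb C$ and consider

$$\dot r=ve^{\mathrm i\theta},\qquad\dot\theta=\frac{B(D)}{A(D)}\,u,\qquad|u|<\bar u. \tag{12}$$

Here $B/A$ is real, proper and in lowest terms, $A$ is monic and Hurwitz, and $B(0)\ne0$. The state is $x=(\theta,\zeta)$, where $\zeta$ is the state of a minimal realization of $B/A$. The roots of $B$ may lie in the right half-plane.

**Corollary 1.** *For the aircraft (12), with any $\bar u>0$, statement (c) of Theorem 3 holds whenever $W$ is a closed disc about the origin of radius less than $v_-$.*

*Proof.* Consider a steady turn at an attainable rate $\omega\ne0$ with $B(\mathrm i\omega)\ne0$. In the rotating frame, its linearization is a cascade of the minimal system $B/(sA)$ and a controllable oscillator with eigenvalues $\pm\mathrm i\omega$. The cascade is controllable, so the turn is a regular loop. Let $X$ be the union of all loops based on this turn. Every initial state enters the open set $X$ under the constant turning input.

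An aircraft can leave the turn at any heading, apply $u=0$ for a long time, and rejoin the turn in bounded time. The mean velocities of such loops approach every unit vector. By Lemma 1, $\mathcal V$ is the open unit disc, so $W$ is admissible.

Suppose that (2) holds, and write $ch=c_+e^{\mathrm i\theta}+c_-e^{-\mathrm i\theta}$. For $b\in C_c^\infty(\mathbb R)$, the variation $\delta u=DA(D)b$ gives $\delta\theta=B(D)b$, with $\delta x$ compactly supported. Linearizing (2) on the turn $\theta=\omega t$ and integrating gives
$$\int e^{-\lambda t}\big(c_+e^{\mathrm i\omega t}-c_-e^{-\mathrm i\omega t}\big)B(D)b\,dt=0.$$
Hence $c_\pm B(\lambda\mp\mathrm i\omega)=0$. Nearby turns also lie in $X$, so this holds for an interval of rates $\omega$. Thus $c=0$, and there is no linear zero. ∎

A turn shifts the steering zeros by an amount proportional to the turn rate. For slow targets, two opposite shifts are already enough.

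**Proposition 2.** *Let six aircraft (12) form two triples, with the speeds in each triple satisfying the strict triangle inequalities. Put $\nu=\deg A-\deg B+2$. There is $\varepsilon>0$ such that, from every initial state, a causal controller achieves exact tracking of all targets with $|D^ir_T|\le\varepsilon$ for $1\le i\le\nu$.*

*Proof.* Choose an attainable rate $\omega>0$ such that $B(\mathrm i\omega)\ne0$ and the polynomials
$$B_\pm(s)=(s\mp2\mathrm i\omega)\,B(s\mp\mathrm i\omega)$$
have no common root. Only finitely many rates are excluded. Give the two triples the rates $\omega_k=\pm\omega$, with nominal headings $\theta_k^0$ such that $\sum v_ke^{\mathrm i\theta_k^0}=0$ in each triple.

For a reference $\rho$, put $\varrho_k=e^{-\mathrm i\theta_k^0}(r_k-\rho)-v_k/(\mathrm i\omega_k)$. Then
$$\hat r-\rho=\tfrac16\sum_ke^{\mathrm i\theta_k^0}\varrho_k,\qquad
\dot\varrho_k=-\mathrm i\omega_k\varrho_k+v_k\big(e^{\mathrm i(\theta_k-\theta_k^0)}-1\big)-e^{-\mathrm i\theta_k^0}\dot\rho.$$
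Stabilize each turn by linear feedback of $\varrho_k$, $\theta_k-\theta_k^0$ and $\zeta_k-\zeta_k^0$, assigning a common Hurwitz characteristic polynomial $\Pi$ of degree $\deg A+3$. The linearized response to an additional input $a_k$ is
$$\varrho_k=\mathrm iv_k\frac{(D-\mathrm i\omega_k)B(D)}{\Pi(D)}\,a_k.$$
The nominal velocities in each triple span the plane. Given complex signals $a_\pm$, we can thus take the least-norm real $a_k$ with $\sum v_ke^{\mathrm i\theta_k^0}a_k=6a_\pm$ in the respective triples.

The quantity $(D+1)^\nu r_k$ is a function of the state and input. By exponential stability, with zero initial errors, $(D+1)^\nu(\hat r-\rho)$ is therefore a causal $C^1$ function of the small bounded signals $a_\pm,\dot\rho,\dots,D^\nu\rho$. It vanishes when they all vanish, and its derivative in $(a_+,a_-)$ there is
$$\mathrm i(s+1)^\nu\left[\frac{B_+(s)}{\Pi(s-\mathrm i\omega)}\quad\frac{B_-(s)}{\Pi(s+\mathrm i\omega)}\right].$$
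This stable proper row has no zero on $\mathbb C_+\cup\{\infty\}$, so it has a causal bounded right inverse. The contraction used in Lemma 4 now solves $(D+1)^\nu(\hat r-\rho)=0$ causally whenever the derivatives of $\rho$ are small.

Start with a constant $\rho$. Both turns lie in $X$, since each is regular and can be approached from the other. By Lemma 1, the aircraft can join their nominal circles exactly. Then merge $\rho$ with the target by slow ramps, as in Theorem 2. The error $\hat r-\rho$ is zero before the merge and remains zero. ∎

### B. Balancing vehicles

Consider a vehicle that balances an inverted pendulum,

$$\dot r=V,\qquad\dot V=u,\qquad\ddot\theta=\sin\theta-u\cos\theta, \tag{13}$$

with $(\theta,\dot\theta,V)$ confined to an arbitrarily small neighborhood of rest. The rest state is a regular loop, and we shrink the envelope as in Section II.B.

In the linearized model, $\varphi=\theta+\dot\theta+V$ satisfies $\dot\varphi=\varphi-\dot r$. By Proposition 1, no team of linearized vehicles can track all gentle targets.

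The nonlinear model has no linear zero. To see this, put $\mu=\dot\theta+V\cos\theta$ and work near rest in the coordinates $(\theta,\mu,V)$. The terms of (2) that contain $u$ give $\varphi_V=0$. What remains is
$$\varphi_\theta(\mu-V\cos\theta)+\varphi_\mu\sin\theta\,(1-V\mu+V^2\cos\theta)=\lambda\varphi+cV.$$
The coefficient of $V^2$ gives $\varphi_\mu=0$. The coefficient of $\mu$ then gives $\varphi_\theta=0$, and so $c=0$.

By Theorem 3, a large team of the vehicles (13) tracks all sufficiently slow and gentle targets exactly, however small the permitted lean angle. The linearization gives the wrong answer even in an arbitrarily small envelope.

## VII. Conclusion

For analytic vehicles satisfying Assumption 1, the centroid of a team of one type obeys the linear equation $\hat r=P(D)\hat\eta$, and a large team can assign $\hat\eta$ freely among gentle signals with admissible velocities. Exact causal tracking of such targets with bounded spacing is therefore obstructed only by an unstable linear zero that all types share. Constant speed, underactuation and other unstable zero dynamics are not inherited by the centroid.

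The results assume exact models, a common clock and measured target derivatives. Estimates of the team size and of the permitted acceleration in the general case, and robustness to model errors and delays, remain open.
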